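# A deterministic interior-point algorithm for linear optimization with Õ(nm^(ω−1)) operations per digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a deterministic interior-point method for linear optimization problems with $n$ variables and $m$ independent equality constraints. It starts from an arbitrary strictly feasible primal-dual pair. From such a pair, the method of E.-Nagy, Illés, Nesterov and Rigó reaches duality gap $\varepsilon$ in $O(\sqrt n\ln(\mu^*/\varepsilon))$ iterations, where $\mu^*$ is the merit value of the starting point. Each of their iterations forms and factorizes a normal matrix. Our method needs $\log_2(\mu^*/\varepsilon)+O(\ln n)$ iterations. Each takes $nm^{\omega-1}\ln^{O(1)}n$ operations on real numbers, where $\omega>2$ is any admissible exponent of matrix multiplication. Up to logarithms, this is the cost of forming one dense normal matrix from square blocks. For every fixed $\epsilon_0>0$, the cost drops to $nm^{1+\epsilon_0}\ln^{O(1)}n$ when $n$ exceeds a sufficiently large power of $m$.

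**Key words.** Linear optimization, interior-point algorithms, leverage scores, derandomization, fast matrix multiplication.

## 1. Introduction

The complexity theory of interior-point algorithms (IPAs) for linear optimization (LO) goes back to Karmarkar [13]. Renegar [21] reduced the number of iterations to $O(\sqrt n)$ per digit of accuracy. The expensive part of an iteration is a linear system whose $m\times m$ *normal matrix* is a sum of $n$ rank-one terms.

Path-following methods need a well-centered starting point. Nesterov [17] removed this requirement by means of the parabolic target space. E.-Nagy, Illés, Nesterov and Rigó [10] combined that approach with the usual normal equations and proved the bound $O(\sqrt n\ln(\mu^*/\varepsilon))$ for every strictly feasible start. Later variants converge faster locally and keep the factor $\sqrt n$ in the global bound [18].

There are two established ways to reduce the total work. The first shares linear algebra between iterations. It was developed by Karmarkar [13], Vaidya [23], and Cohen, Lee and Song [9], whose algorithm was derandomized by van den Brand [2]. Recently, Jiang, Kyng and Zöcklein [12] reduced the gap by a constant factor using one $n\times n$ projection matrix and a randomized coordinate method. The bounds in [2, 9, 12] are at least $n^\omega$, however small $m$ is.

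The second way reweights the constraints. Lee and Sidford [15] obtained $\tilde O(\sqrt m)$ iterations per digit, and their barrier can be evaluated deterministically in $\tilde O(nm^{\omega-1})$ operations. Randomized data structures reduce the work per digit to $\tilde O(nm+m^{5/2})$ [3, 4].

In this paper, we remove the factor $\sqrt n$ from the iteration bound of [10], up to an additive $O(\ln n)$. We keep the arbitrary strictly feasible start and use no randomization. An iteration costs $\tilde O(nm^{\omega-1})$ operations for every shape $m\le n$. Thus a whole digit costs about as much as one iteration of [10] or one evaluation of the barrier of [15].

The closest earlier work is [12]. Its principle of following a matrix inversion by a long step, computed by a first-order method, is also ours. We cannot afford an $n\times n$ matrix, so we express all constraints through $\tilde O(m)$ selected ones. Both this selection and the first-order method then have to be made deterministic.

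We use several other known ideas:

- regularized leverage scores as targets [4, 15] and as sampling probabilities [22];
- doubling the weights of unsatisfied constraints [8];
- exponential weights with sparse updates for matrix games [6, 11];
- an extragradient-type correction [14] and lazy updates [13];
- conditional expectations and repeated halving [7, 20].

Section 2 states the problem, and Section 3 defines the neighbourhood used by the method. Section 4 describes the algorithm. Section 5 contains the analysis and ends with the main result, Theorem 5.9. Section 6 compares it with known bounds.

We write $\mathbb R^n_\oplus$ and $\mathbb R^n_+$ for the nonnegative and positive orthants, and $e$ for the all-one vector. Products, quotients, minima and inequalities of vectors are componentwise. We put $t_+=\max\{t,0\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\succeq$ denote the Euclidean norm, the Frobenius norm and the semidefinite order. The notation $\tilde O$ hides a fixed power of $\ln n$.

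## 2. Problem formulation

Let $n\ge2$, and let $A\in\mathbb R^{m\times n}$ have rank $m\ge1$ and columns $a_1,\dots,a_n$. We consider the pair

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Let $\mathcal F$ be the set of feasible triples $u=(x,y,s)$, and let $\mathcal F^+$ be its subset with $x,s>0$. On triples satisfying the linear equations, the gap $x^Ts=c^Tx-b^Ty$ is an affine function. Any two such triples satisfy $(x-x')^T(s-s')=0$, that is,

$$x^Ts'+(x')^Ts=x^Ts+(x')^Ts'.\tag{2.1}$$

We are given $u^0\in\mathcal F^+$. Put

$$\xi=\min_i x_i^0s_i^0,\qquad \mu^*=\frac{((x^0)^Ts^0+\xi)^2}{(n+1)\xi}.\tag{2.2}$$

This is the value $\mu^*(w^0)$ in [10, Theorem 5.8].

We count arithmetic operations, comparisons, square roots and exponentials of real numbers at unit cost. Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. A positive definite matrix can then be inverted and Cholesky-factorized at the same cost [5]. A product with dimensions $m,m,n$, in any order, takes $O(nm^{\omega-1})$ operations.

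For very large $n$ we also use a theorem of Lotti and Romani [16]:

> **(R)** For every $\epsilon_0>0$ there is an integer $k_0\ge2$ such that a product with dimensions $m,m,m^{k_0}$, in any order, takes $O(m^{k_0+1+\epsilon_0})$ operations.

## 3. Target-following framework with leverage scores

For $d\in\mathbb R^n_\oplus$, let $M(d)=\sum_i d_ia_ia_i^T$. For $d>0$, define

$$r_i(d)=\Big(a_i^TM(d)^{-1}a_i+\frac{m}{nd_i}\Big)^{1/2},\qquad \tau(d)=d\,r(d)^2.$$

The leverage scores $d_ia_i^TM(d)^{-1}a_i$ are the diagonal entries of an orthogonal projection of rank $m$. Hence

$$\frac mn\le\tau_i(d)\le2,\qquad e^T\tau(d)=2m.\tag{3.1}$$

Moreover, $d\le d'$ implies $r(d')\le r(d)$, and $r(\theta^2d)=r(d)/\theta$ for $\theta>0$.

Let $K$ be the smallest positive integer with $2^K\ge4n(260K^4)^2$. Then $K=O(\ln n)$, $K\ge19$ and $K\ge\ln(24n)$. Set

$$\gamma=260K^4,\qquad \Gamma=1400\gamma m,\qquad \rho=\frac1{16K^4},\qquad \theta=\frac1{65K^3}.$$

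**Definition 3.1.** A vector $f\in\mathbb R^n_\oplus$ is a *frame* for $d\in\mathbb R^n_+$ if

$$M(f)\succeq M(d),\qquad |\operatorname{supp}f|\le\frac{8mK}\rho,\qquad f_jr_j(d)^2\ge\rho\quad(j\in\operatorname{supp}f).$$

For $\mu>0$, the neighbourhood $\mathcal N(\mu)$ consists of all $(u,d,f)$ such that $u\in\mathcal F$, $f$ is a frame for $d$, and

$$x\ge(d+f)\,r(d),\qquad s\ge\mu\,r(d),\qquad x^Ts\le\Gamma\mu.$$

In particular, $u\in\mathcal F^+$ and $xs\ge\mu\tau(d)$. As in [17], centrality is expressed by lower bounds together with a bound on the gap.

A point of $\mathcal N(\mu)$ defines a scaled problem. Write $r=r(d)$ and $M(f)=GG^T$. Let $\mathcal I$ be the disjoint union of two *sides*, $\mathcal I_1=\{1,\dots,n\}$ and $\mathcal I_2=\operatorname{supp}f\times\{+,-\}$. Define

$$\hat a_i=\frac{\mu}{s_i}G^{-1}a_i,\quad w_i=\frac mn\quad(i\in\mathcal I_1),\qquad \hat a_{(j,\pm)}=\pm\frac1{r_j}G^{-1}a_j,\quad w_{(j,\pm)}=\frac\rho2.$$

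Let $C=(\hat a_i^T\hat a_j)_{i\in\mathcal I_1,\,j\in\mathcal I_2}$. This matrix has $n$ rows and $\tilde O(m)$ columns. Finally, put

$$\hat x=\frac{xs}\mu,\qquad J=\begin{pmatrix}0&C\\-C^T&0\end{pmatrix},\qquad q=\begin{pmatrix}-e\\C^T\hat x\end{pmatrix}.$$

**Lemma 3.2.** *We have $|J_{ij}|\le1$, $\sum_jw_jJ_{ij}^2\le1$, $\|q\|_\infty\le\Gamma$, $e^Tw\le2\Gamma$ and $\hat x\ge\frac mne$. For every $\hat w\ge w$ and $g\in\mathbb R^{\mathcal I}$,*

$$\sum_i\hat w_i(Jg)_i^2\le\big(1+e^T(\hat w-w)\big)^2\sum_j\frac{g_j^2}{\hat w_j}.\tag{3.2}$$

*Proof.* From $M(f)\succeq M(d)$ and $s\ge\mu r$ we get $\|\hat a_i\|\le1$ for all $i\in\mathcal I$. We also have $\frac mn\mu^2/s_i^2\le d_i$, and $\rho/r_j^2\le f_j$ on the support of $f$. Hence $\sum w_i\hat a_i\hat a_i^T\preceq I$ on each side, which gives the first two bounds. On each side we also obtain $\sum\hat w_i\hat a_i\hat a_i^T\preceq(1+e^T(\hat w-w))I$, which gives (3.2).

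The other claims follow from $\hat x\ge(d+f)r^2$ and $e^T\hat x\le\Gamma$. In particular, $e^Tw=m+\rho|\operatorname{supp}f|\le m+\Gamma$. ∎

## 4. Interior-point algorithm

The main iteration turns a point of $\mathcal N(\mu)$ into a point lying in both $\mathcal N(\mu/2)$ and $\mathcal N(2\mu)$. At first we work with only a part $\check x\le x^0$ of the primal vector. The remainder is released gradually.

**Algorithm 4.1 (IPA).** The input is $u^0\in\mathcal F^+$ and $\varepsilon>0$.

1. Set $\mu=\xi/\Gamma$ and compute $d,f$ by Lemma 5.8. Set $\check x=(d+f)r(d)$ and $u=(\check x,y^0,s^0)$.
2. While $\check x\ne x^0$, apply Algorithm 4.2 to the problem with right-hand side $A\check x$. Then add $\min\{\check x,x^0-\check x\}$ to both $x$ and $\check x$, and double $\mu$.
3. While $x^Ts>\varepsilon$, apply Algorithm 4.2 and halve $\mu$.

The main iteration calls a corrector. Given targets $\alpha,\beta\in\mathbb R^n_+$, the corrector returns $u'\in\mathcal F$ with a small gap such that $x_i'\ge\alpha_i$ or $s_i'\ge\beta_i$ for each $i$.

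**Algorithm 4.2 (main iteration).** The input is $(u,d,f)\in\mathcal N(\mu)$. Write $r^{(k)}=r(d^{(k)})$.

1. Compute $J$ and $q$. Set $(u^{(0)},d^{(0)},f^{(0)})=(u,d,f)$.
2. For $k=1,\dots,K$:
   - Obtain $u^{(k)}$ from Algorithm 4.3, applied to the input $(u,d,f)$ with $\alpha=d^{(k-1)}r^{(k-1)}$ and $\beta=\gamma\mu r^{(k-1)}$.
   - Obtain $d^{(k)}$ from $d^{(k-1)}$ by doubling the entries $i$ for which $\max_{0\le l\le k}s_i^{(l)}<\beta_i$.
3. Set $\bar u=\frac1{K+1}\sum_{k=0}^Ku^{(k)}$.
4. For $k=1,\dots,K$, obtain $f^{(k)},\psi^{(k)}$ by applying Lemma 5.6 to $d^{(k)},\bar s,f^{(k-1)}$.
5. Set $\Delta x=\sum_{k=1}^K\big(f^{(k)}-2Kd^{(k)}-\psi^{(k)}f^{(k-1)}\big)r^{(k)}$. Return
$$u^+=(\bar x+\theta\Delta x,\bar y,\bar s),\qquad d^+=\theta^2d^{(K)},\qquad f^+=\theta^2f^{(K)}.$$

The corrector uses the parameters

$$\kappa=\frac1{64},\qquad \eta=\frac\kappa{240},\qquad \Theta=\frac H\kappa,\qquad R=32\Theta\Gamma,$$

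$$h=\frac\eta{8R},\qquad T=\frac\Theta h,\qquad \sigma=\frac\eta{H^4},\qquad \lambda=\frac{\sigma m}{6H\Theta R}.$$

Here $H\ge2$ is the smallest integer satisfying

$$2^H\ge16\,nTR^2(T+3n)/\rho.\tag{4.1}$$

The right-hand side is bounded by a polynomial in $n$ and $H$. Hence $H=O(\ln n)$, and $R$ and $T$ are integers of size $\tilde O(m)$.

The corrector accumulates an unnormalized solution $U$ and its constraint violations $t$, both in $\mathbb R^{\mathcal I}$. It also stores the value $\bar t_i$ that $t_i$ had at the last *refresh* of $i$. These stored values determine

$$\zeta_i=w_i\exp((\bar t_i)_+),\qquad z=\zeta-w,\qquad \hat w=w+\zeta/R,\qquad F=Jz+q,$$

$$L_j=\sum_i\zeta_iJ_{ij}^2,\qquad g_j=\kappa\operatorname{sign}(F_j)\min\{\hat w_j|F_j|,\zeta_j\}.$$

The targets enter through a vector $\nu$. We set $\nu_i=4\beta_i/s_i$ if $i\in\mathcal I_1$ and $z_i<8\alpha_is_i/\mu$, and $\nu_i=0$ otherwise.

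We would like to add $h(z+g)$ to $U$ in each step, since the term $g$ compensates for the outdated values $\bar t$. Computing $Jg$ in each step is too expensive, so we replace $hg$ by a sparse vector $\delta$.

**Algorithm 4.3 (corrector).** Start with $U=t=\bar t=0$. For $k=0,\dots,T-1$, perform the following step.

1. For each $j\in\mathcal I$ in turn, compute $\delta_j^k$ by Algorithm 4.4.
2. Add $hz+\delta^k$ to $U$, and add $h(F+\nu)+J\delta^k$ to $t$.
3. Refresh $i$, that is, set $\bar t_i=t_i$, whenever one of the following holds:
   - $|(t_i)_+-(\bar t_i)_+|\ge\eta$;
   - at least $Rw_i/\zeta_i$ steps have been made since the last refresh of $i$ (or since the start).

After the last step, split $U/\Theta=(\chi,v)$ according to the two sides. Put $x^\chi=\mu\chi/s$ and

$$\tilde x=x^\chi-\operatorname{Diag}(f)A^TM(f)^{-1}(Ax^\chi-b),\qquad \tilde y=y+\mu G^{-T}\sum_{j\in\mathcal I_2}v_j\hat a_j,\qquad \tilde s=c-A^T\tilde y.$$

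Return $u'=(\tilde u+4\kappa u)/(1+4\kappa)$.

It remains to define $\delta_j^k$. The number $hg_j$ is repeatedly either doubled or discarded. Let $E_j^{l,k}$ be the change made at level $l\in\{1,\dots,H\}$. All $E_j^{l,k}$ and $\delta_j^k$ are zero until they are assigned. For a set $I$ of steps, put $E^l(I)=\sum_{k\in I}E^{l,k}$.

The refreshes of $i$ divide the steps into intervals, called the *periods* of $i$. The value $\zeta_i$ is constant in each period. A *dyadic interval* is a subset of $\{0,\dots,2^{H-1}-1\}$ of the form $\{a2^l,\dots,(a+1)2^l-1\}$, with integers $a,l\ge0$. Define

$$\mathcal Q=\sum_{l=1}^H\Bigg[\sum_i\ \sum_{\substack{I\text{ period of }i\\ \zeta_i\ge2^lw_i}}\zeta_i\big(JE^l(I)\big)_i^2+2^l\sum_{I\text{ dyadic}}\sum_j\frac{E_j^l(I)^2}{w_j}\Bigg].$$

Here and below, sums over periods include the current, unfinished ones. A decision at level $l$ inspects only indices with $\zeta_i\ge2^lw_i$. The second sum controls its effect on all other indices.

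We also keep a work counter $\mathcal W$, initially zero, and numbers $P_k$ $(0\le k<T)$ and $P'_j$ $(j\in\mathcal I)$, initially $1/(T+3n)$. With $F^k$ denoting $F$ in step $k$, the decisions are guided by the potential

$$\Pi=-\sum_k(F^k)^T\delta^k+192H^2\mathcal Q+\lambda\mathcal W+\sum_kP_k+\sum_jP'_j.$$

**Algorithm 4.4 (computation of $\delta_j^k$).**

1. Round $\frac h\sigma(\hat w_jL_j+\zeta_j/w_j)$ up to an integer power of two. Let $\pi=2^{-\ell}$ be the minimum of the result and $1$. Put $\Delta=hg_j/\pi$. If $\pi=1$, return $\delta_j^k=\Delta$.
2. Multiply $P_k$ by $\exp(-2\pi|\Delta|/\sigma)$ and $P'_j$ by $\exp(-2\pi|\Delta|/(\sigma w_j))$. Then put
$$Y=-F_j\Delta+\Big(\exp\frac{|\Delta|}\sigma-1\Big)P_k+\Big(\exp\frac{|\Delta|}{\sigma w_j}-1\Big)P'_j,$$
$$Z=384\sigma H^3F_j\Delta+\lambda w_j,\qquad V_l=2^{-l}(Y+lZ).$$
3. For $l=\ell,\ell-1,\dots,1$, add $2^{-l}w_j$ to $\mathcal W$, and let $\mathcal Q_\pm$ be the values of $\mathcal Q$ for $E_j^{l,k}=\pm2^{-l}\Delta$.
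   - If $192H^2(\mathcal Q_+-\mathcal Q_-)+V_{l-1}\le0$, choose the plus sign and continue.
   - Otherwise choose the minus sign and return $\delta_j^k=0$.
4. Multiply $P_k$ by $\exp(|\Delta|/\sigma)$ and $P'_j$ by $\exp(|\Delta|/(\sigma w_j))$. Return $\delta_j^k=\Delta$.

In every case the changes telescope, so that

$$\delta^k=hg+\sum_lE^{l,k}.\tag{4.2}$$

## 5. Complexity analysis

We analyse the corrector first, then the selection of frames, and finally the main iteration.

### 5.1. Corrector stage

Throughout this subsection, $(u,d,f)\in\mathcal N(\mu)$ and

$$\alpha^T\beta\le2\gamma m\mu,\qquad \beta\le\gamma s.\tag{5.1}$$

Since $\zeta=z+w$, the definition of $\nu$ gives

$$0\le\nu\le4\gamma e,\qquad \zeta^T\nu\le32\alpha^T\beta/\mu+4\gamma m\le68\gamma m.\tag{5.2}$$

Call a step *regular* if $e^T\zeta\le R$ at its beginning. By Lemma 3.2, the first step is regular, and in every regular step

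$$\|F\|_\infty\le2R,\qquad \hat w_j\le2\min\{1,\zeta_j\},\qquad \sum_jw_jL_j\le R.$$

The numbers $\pi=\pi_j$ used in such a step therefore satisfy

$$\sum_j\pi_jw_j\le\frac{2h}\sigma\sum_j(w_j\hat w_jL_j+\zeta_j)\le\frac{6hR}\sigma.\tag{5.3}$$

Sums over $k$ refer to the steps made so far, and we usually omit the index $k$ in the summands. Put $\mathcal D=h\sum_kg^TF$, and note that $g_jF_j\ge0$.

**Lemma 5.1.** *Suppose that all steps made so far are regular. Then each of them changes each $t_i$ by at most $\eta$, and*

$$\Pi\le1+m-\tfrac12\mathcal D,\qquad U_i\ge\frac h2\sum_kz_i-3\kappa\Theta w_i\quad(i\in\mathcal I).\tag{5.4}$$

*Proof.* Initially $\Pi\le1$, and $\Pi$ changes only in Algorithm 4.4. A call with $\pi=1$ decreases it by $hg_jF_j$.

Consider a call with $\pi<1$. Since $\pi\ge h\ge1/T$, we have $\ell\le H$. The bounds $|g_j|\le\zeta_j$, $|g_j|\le\hat w_j|F_j|$ and $\hat w_j\le2\zeta_j$ give

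$$|\Delta|\le\sigma w_j\le\sigma,\qquad |\Delta|(L_j+1/w_j)\le2\sigma|F_j|.$$

A step belongs to $H$ dyadic intervals. The terms linear in $\Delta$ cancel when we average over the two signs, so at level $l$

$$\frac{\mathcal Q_++\mathcal Q_-}2-\mathcal Q\le4^{-l}\Delta^2\Big(L_j+\frac{2^lH}{w_j}\Big)\le2^{-l}\cdot2\sigma HF_j\Delta.$$

We claim that from the beginning of level $l$ to the end of the call, $\Pi$ increases by at most $V_l$. Regard item 4 as level $0$. It increases $\Pi$ by exactly $Y=V_0$. For $l\ge1$, the rule selects the smaller of

$$192H^2(\mathcal Q_+-\mathcal Q)+V_{l-1}\qquad\text{and}\qquad192H^2(\mathcal Q_--\mathcal Q).$$

The smaller number is at most their average. Including the change of $\lambda\mathcal W$, the increase is thus at most $2^{-l}Z+\frac12V_{l-1}=V_l$. This proves the claim by induction.

For $0\le a\le1$ we have $1+\pi(\exp a-1)\le\exp(2\pi a)$. Hence the decrease of $P_k$ and $P'_j$ in item 2 covers their contribution to $V_\ell=\pi(Y+\ell Z)$. As $384\sigma H^4\le\frac12$, the whole call increases $\Pi$ by at most

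$$-\pi F_j\Delta+\pi HZ\le-\tfrac12hg_jF_j+\lambda H\pi w_j.$$

Summing over all calls and using (5.3) proves the first inequality in (5.4).

Next, $|\delta_j|\le|g_j|\le\zeta_j$, so $\sum_kF^T\delta\le2TR^2$. Therefore every $P_k$ and $P'_j$ is at most $1+m+2TR^2\le4TR^2$. Take logarithms, use (4.1), and add the calls with $\pi=1$, for which $\delta_j=hg_j$. This gives

$$\|\delta^k\|_1\le2h\|g\|_1+\sigma H,\qquad \sum_k|\delta_j^k|\le2h\sum_k|g_j|+\sigma Hw_j.$$

By the first inequality, one step changes $t_i$ by at most $3hR+2\kappa hR+\sigma H\le\eta$. The second, together with $|g_j|\le\kappa(z_j+w_j)$ and $\sigma H\le\kappa\Theta$, gives the bound on $U$. ∎

We now estimate the error caused by the outdated values $\bar t$. Let

$$\phi_i(t)=w_i(\exp(t_+)-1-t_+).$$

This function is nonnegative and convex, and $z_i=\phi_i'(\bar t_i)$. For a period $I$ of $i$, let $\Delta_It_i$ be the change of $t_i$ during $I$. Define

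$$\mathcal L_{i,I}=\phi_i(\bar t_i+\Delta_It_i)-\phi_i(\bar t_i)-z_i\Delta_It_i\ge0,\qquad \mathcal L=\sum_{i,I}\mathcal L_{i,I}.$$

**Lemma 5.2.** *If all steps made so far are regular, then*

$$2\mathcal L\le\tfrac12\mathcal D+192H^2\mathcal Q+h\sum_k\zeta^T\nu.$$

*A period ended by the first refresh condition satisfies $\mathcal L_{i,I}\ge w_i\eta^2/2$.*

*Proof.* The number $\mathcal L_{i,I}$ is the integral of $|\phi_i'(t)-\phi_i'(\bar t_i)|$ over the segment between $\bar t_i$ and $\bar t_i+\Delta_It_i$. The integrand is at least $w_i|t_+-(\bar t_i)_+|$, which proves the last claim.

By Lemma 5.1 and the refresh rule, $|t_+-(\bar t_i)_+|\le2\eta$ on this segment. The integrand is then at most $2\zeta_i|t_+-(\bar t_i)_+|$, so

$$\mathcal L_{i,I}\le4\zeta_i\min\{\eta|\Delta_It_i|,(\Delta_It_i)^2\}.$$

Call a step *small* for $i$ if $\hat w_i|F_i|\le\zeta_i$. By (4.2), $\Delta_It_i=X_0+X_1+X_2+X_3$, where

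$$X_0=h\sum_{k\in I\text{ not small}}F_i+h\sum_{k\in I}\nu_i,\qquad X_1=h\sum_{k\in I\text{ small}}F_i,$$

$$X_2=h\sum_{k\in I}(Jg)_i,\qquad X_3=\sum_l(JE^l(I))_i.$$

Distinguishing whether or not $|X_0|\ge|X_1+X_2+X_3|$, we obtain

$$\mathcal L_{i,I}\le8\eta\zeta_i|X_0|+48\zeta_i(X_1^2+X_2^2+X_3^2).\tag{5.5}$$

The definition of $g$ gives

$$\sum_{i,I}\zeta_i|X_0|\le\frac{\mathcal D}\kappa+h\sum_k\zeta^T\nu.$$

The second refresh condition ensures $|I|\le Rw_i/\zeta_i+1$, and hence $\zeta_ih|I|\le\eta\hat w_i$. The Cauchy–Schwarz inequality and (3.2) now yield

$$\sum_{i,I}\zeta_iX_1^2\le\frac\eta\kappa\mathcal D,$$

$$\sum_{i,I}\zeta_iX_2^2\le\eta h\sum_{k,i}\hat w_i(Jg)_i^2\le4\eta h\sum_{k,j}\frac{g_j^2}{\hat w_j}\le4\eta\kappa\mathcal D.$$

For $X_3$, fix a level $l$. The periods with $\zeta_i\ge2^lw_i$ appear explicitly in $\mathcal Q$. Split each remaining period into at most $2H$ disjoint dyadic intervals. For a fixed $i$, no dyadic interval is used twice. By (3.2) with $\hat w=w$, these periods contribute to $\sum_{i,I}\zeta_i(JE^l(I))_i^2$ at most

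$$2H\,2^l\sum_{I\text{ dyadic}}\sum_iw_i(JE^l(I))_i^2\le2H\,2^l\sum_{I\text{ dyadic}}\sum_j\frac{E_j^l(I)^2}{w_j}.$$

There are $H$ levels, so $\sum_{i,I}\zeta_iX_3^2\le2H^2\mathcal Q$. Substituting the four estimates into (5.5) proves the lemma, since $\eta(56/\kappa+192\kappa)\le\frac14$ and $16\eta\le1$. ∎

**Lemma 5.3.** *All steps are regular. After each step,*

$$t\le He,\qquad -q^TU\le\Theta\Gamma/10,\qquad \mathcal L+\lambda\mathcal W\le4\Theta\Gamma.$$

*Proof.* Suppose that the steps made so far are regular. Then $t_i\le\ln(R/w_i)+2\eta\le H$ by (4.1).

As $J$ is skew-symmetric, the changes of $t$ and $U$ in one step satisfy

$$z^T\Delta t-q^T\Delta U=-F^T\delta+hz^T\nu.$$

Put $\Phi=\sum_i\phi_i(t_i)$. Summation over the steps gives

$$\Phi-q^TU=-\sum_kF^T\delta+h\sum_kz^T\nu+\mathcal L.$$

Add $\mathcal L+\lambda\mathcal W$ to both sides, and apply Lemma 5.2, (5.4) and (5.2):

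$$\Phi-q^TU+\mathcal L+\lambda\mathcal W\le\Pi+\tfrac12\mathcal D+2h\sum_k\zeta^T\nu\le1+m+136\Theta\gamma m\le\frac{\Theta\Gamma}{10}.\tag{5.6}$$

This proves the second assertion.

Split $U=(U_1,U_2)$ according to the two sides. By construction,

$$t=JU+h\sum_k(q+\nu).\tag{5.7}$$

The first block of (5.7) shows that $CU_2\le(H+\Theta)e$. With (5.4), we get

$$q^TU=-e^TU_1+\hat x^TCU_2\le3\kappa\Theta m+\Gamma(H+\Theta)\le3\Theta\Gamma.$$

Thus (5.6) implies $\Phi+\mathcal L+\lambda\mathcal W\le4\Theta\Gamma$.

After the refreshes, $\zeta_i\le2w_i\exp((t_i)_+)\le4\phi_i(t_i)+4w_i$, where we used $a\le\frac12\exp a$. Hence $e^T\zeta\le16\Theta\Gamma+8\Gamma\le R$, and the next step is regular. ∎

**Lemma 5.4.** *The corrector returns $u'\in\mathcal F$ with $(x')^Ts'\le\Gamma\mu/5$. For each $i$, we have $x'_i\ge\alpha_i$ or $s'_i\ge\beta_i$.*

*Proof.* By construction, $\tilde u$ satisfies the linear equations, and $\tilde s=s(e-Cv)$. Let $p_i$ be the fraction of steps in which $\nu_i>0$. Divide (5.7) by $\Theta$ and use $t/\Theta\le\kappa e$. The columns of $C$ come in opposite pairs, so the two blocks give

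$$\tilde s_i\ge4p_i\beta_i-\kappa s_i,\qquad \|C^T(\chi-\hat x)\|_\infty\le\kappa.$$

For $j\in\operatorname{supp}f$ we have $x_j^\chi-\tilde x_j=f_jr_j\,(C^T(\chi-\hat x))_{(j,+)}$, and the other entries of $x^\chi-\tilde x$ vanish. Hence $|x^\chi-\tilde x|\le\kappa x$. By (5.4) and $w_i\le\hat x_i$,

$$\tilde x_i\ge4(1-p_i)\alpha_i-4\kappa x_i.$$

Since $1+4\kappa\le2$, it follows that $x_i'\ge2(1-p_i)\alpha_i$ and $s_i'\ge2p_i\beta_i$. This proves feasibility and the stated alternative.

Finally, (2.1) and Lemma 5.3 give

$$\tilde x^T\tilde s=\tilde x^Ts+x^T(\tilde s-s)\le-\frac\mu\Theta q^TU+\kappa x^Ts\le\Big(\frac1{10}+\kappa\Big)\Gamma\mu.$$

The gap is affine, so $(x')^Ts'\le(\frac1{10}+5\kappa)\Gamma\mu\le\Gamma\mu/5$. ∎

**Lemma 5.5.** *Given $J$, $q$ and $G$, the corrector takes $\tilde O(nm)$ operations.*

*Proof.* We store $F$, $L$, and the sums occurring in $\mathcal Q$ for the current periods and dyadic intervals. In each step we list, for each side and each level $l$, the indices with $\zeta_i\ge2^lw_i$. All work in the steps that does not involve columns of $J$ takes $O(TnH^2)=\tilde O(nm)$ operations.

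Column $j$ of $J$ is supported on the side opposite to $j$. For $i$ on that side, $w_iw_j=m\rho/(2n)$. Put

$$\Xi=\frac{2nR}{m\rho}=\tilde O(n).$$

By regularity, at most $\Xi w_j2^{-l}$ indices on that side satisfy $\zeta_i\ge2^lw_i$. For $l=0$, this bounds the size of the whole side. There are three kinds of column operations.

- *Decisions.* Evaluating $\mathcal Q_+-\mathcal Q_-$ and updating the stored sums at level $l$ costs $O(\Xi w_j2^{-l})$. The total is $O(\Xi\mathcal W)$.
- *Products $J\delta^k$.* A nonzero $\delta_j^k$ costs $O(\Xi w_j)$. If $\pi<1$, we charge this to its decision at level $1$. By (5.3), the calls with $\pi=1$ cost $O(\Xi\Theta R/\sigma)$ in total.
- *Refreshes.* Updating $F$ and $L$ after a refresh of $i$ costs $O(\Xi w_i)$. By Lemma 5.2, the weights $w_i$ of refreshes caused by the first condition sum to at most $2\mathcal L/\eta^2$. A period $I$ ended by the second condition has $w_i\le|I|\zeta_i/R$, so these weights sum to at most $T$.

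By Lemma 5.3, each of $\mathcal W$, $\Theta R/\sigma$, $\mathcal L$ and $T$ is $\tilde O(m)$. Computing $u'$ takes another $\tilde O(nm)$ operations. ∎

### 5.2. Selection of a frame

A new frame must carry primal weight, and moving weight onto it must not change $Ax$. We correct the resulting error on the previous frame.

**Lemma 5.6.** *Let $d,s\in\mathbb R^n_+$ and $r=r(d)$. A frame $f'$ for $d$ with*

$$s^T(f'r)\le8K\,s^T(dr)$$

*can be computed deterministically in $\tilde O(nm^{\omega-1})$ operations.*

*Suppose that we are also given $f\ge0$ with $|\operatorname{supp}f|\le8mK/\rho$ and $M(f)\succeq\frac12M(d)$. Then, at the same cost, such an $f'$ can be computed together with a vector $\psi$ satisfying*

$$A\big((f'-2Kd-\psi f)r\big)=0,\qquad \|\psi\|_\infty\le1.$$

*If $\epsilon_0,k_0$ are as in (R) and $n\ge m^{k_0+1}$, the cost is $\tilde O(nm^{1+\epsilon_0})$.*

*Proof.* Let $\tau=\tau(d)$, $M(d)=G_dG_d^T$ and $v_i=G_d^{-1}a_i/r_i$. Then $\|v_i\|\le1$ and $\sum_i\tau_iv_iv_i^T=I$. If $f$ is not given, omit everything below that involves it.

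*A random experiment.* Each index with $\tau_i\ge\rho$ is always selected. Partition the other indices into groups with total $\tau$-weight at most $\rho$. Independently for each group, select at most one of its indices, choosing $i$ with probability $\tau_i/\rho$. Put $\hat f_i=\max\{\tau_i,\rho\}/r_i^2$ if $i$ is selected, and $\hat f_i=0$ otherwise. Then $\mathbb E\hat f=d$. For $j\in\operatorname{supp}f$, define

$$\Lambda_{ij}=\frac{a_i^TM(f)^{-1}a_j}{r_ir_j},\qquad \hat\psi_j=\sum_i(\hat f_i-d_i)r_i^2\Lambda_{ij},$$

and let $\hat\psi_j=0$ otherwise. Substitution shows that

$$A\big((\hat f-d-\hat\psi f)r\big)=0.\tag{5.8}$$

Let $N=\sum_i\hat f_ir_i^2v_iv_i^T$. For a fixed invertible $m\times m$ matrix $B$, consider

$$\Psi=\frac{\|(N-I)B\|_F^2}{\rho\|B\|_F^2}+\frac{\rho\,|\operatorname{supp}\hat f|}{2m}+\frac{s^T(\hat fr)}{s^T(dr)}+\frac1{3n}\sum_{j\in\operatorname{supp}f}\cosh\frac{\hat\psi_j}{2\sqrt\rho}.$$

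Each term has expectation at most $1$. For the second and third terms, this follows from (3.1) and $\mathbb E\hat f=d$. For the first, independence of the groups gives

$$\mathbb E\|(N-I)B\|_F^2\le\rho\sum_i\tau_i\|v_i\|^2\|B^Tv_i\|^2\le\rho\|B\|_F^2.$$

For the fourth, $M(f)\succeq\frac12M(d)$ implies $|\Lambda_{ij}|\le2$ and $\sum_i\tau_i\Lambda_{ij}^2\le4$. Thus $\hat\psi_j/(2\sqrt\rho)$ is a sum of independent centered variables $X$, one for each group. They satisfy $|X|\le2\sqrt\rho\le1$ and have total variance at most $1$. Since $\mathbb E\exp(\pm X)\le\exp(\mathbb EX^2)$, each hyperbolic cosine has expectation below $3$.

*Deterministic choice.* Fix the outcomes of the groups one after another, always minimizing the conditional expectation of $\Psi$. The result satisfies $\Psi\le4$, so each of its four terms is at most $4$. In particular,

$$\|\hat\psi\|_\infty\le2\sqrt\rho\ln(24n)\le\frac1{2K}.$$

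*Repetition.* Set $B_0=I$. For $l=1,\dots,K$, make this choice with $B=B_{l-1}$, obtaining $\hat f^l,\hat\psi^l,N_l$, and set $B_l=(I+N_l)^{-1}B_{l-1}$. We return

$$f'=2\sum_l\hat f^l,\qquad \psi=2\sum_l\hat\psi^l.$$

All required properties except $M(f')\succeq M(d)$ follow from the definition of $\hat f$, from $\Psi\le4$ and from (5.8).

The identity $(I+N)^{-1}=\frac12I-\frac12(I+N)^{-1}(N-I)$ gives $\|B_l\|_F\le(\frac12+\sqrt\rho)\|B_{l-1}\|_F$. Hence $\|B_K\|_F^2\le m2^{-K}\le\frac14$.

Take a unit vector $y_0\in\mathbb R^m$ and put $y_l=B_ly_0$. From $y_{l-1}=y_l+N_ly_l$ we get $\|y_{l-1}\|^2\ge\|y_l\|^2+2y_l^TN_ly_l$. Therefore $\sum_ly_l^TN_ly_l\le\frac12$, and the Cauchy–Schwarz inequality gives

$$\frac12\le y_0^T(y_0-y_K)=\sum_ly_0^TN_ly_l\le\Big(\frac12\sum_ly_0^TN_ly_0\Big)^{1/2}.$$

Thus $2\sum_lN_l\succeq I$, which means $M(f')\succeq M(d)$.

*Cost.* The quantities $v_i$, $B^Tv_i$ and $\Lambda_{ij}$ are obtained from $\tilde O(1)$ products with dimensions $m,m,n$ and $O(K)$ inversions or factorizations of order $m$. The conditional expectations of the last three terms of $\Psi$ take $\tilde O(nm)$ operations in total, because expectations of exponentials factor over the groups.

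For the first term, let $W$ be the contribution to $N-I$ of the groups already fixed, minus $\sum\tau_iv_iv_i^T$ over the current group. Selecting $i$ instead of nothing changes the conditional expectation of the numerator by

$$2\rho\,v_i^TBB^TWv_i+\rho^2\|v_i\|^2\|B^Tv_i\|^2.\tag{5.9}$$

For general $n$, take singleton groups and process them in blocks of at most $m$ indices. At the start of a block, compute all $v_i^Tv_j$ and $v_i^TBB^Tv_j$ within the block, and the contribution of the earlier blocks to (5.9). This takes $O(m^\omega)$ operations, as does updating the accumulated matrix after the block. Each value (5.9) then takes $O(m)$ operations. The total is $\tilde O(nm^{\omega-1})$.

If $n\ge m^{k_0+1}$, fill the groups greedily, allowing at most $m^{k_0}$ indices in each. This gives $O(n/m^{k_0}+m/\rho)=\tilde O(n/m^{k_0})$ groups. For one group, $W$ and all values (5.9) are obtained from a constant number of products covered by (R). The earlier products can also be split into blocks covered by (R). The total is $\tilde O(nm^{1+\epsilon_0})$. ∎

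### 5.3. Main iteration

**Lemma 5.7.** *If $(u,d,f)\in\mathcal N(\mu)$, then the output of Algorithm 4.2 belongs to $\mathcal N(\mu/2)\cap\mathcal N(2\mu)$.*

*Proof.* The vectors $r^{(k)}$ are nonincreasing in $k$. Together with (3.1), this shows that (5.1) holds in every call of the corrector. By Lemma 5.4, $\bar u\in\mathcal F$ and

$$\bar x^T\bar s\le\Big(\frac1{K+1}+\frac15\Big)\Gamma\mu\le\frac{\Gamma\mu}4.$$

Suppose that entry $i$ is doubled in round $K$. By monotonicity, it was doubled in all earlier rounds. Then (3.1) gives

$$\frac{\mu^2m}{nd_i}\le s_i^2<\big(\gamma\mu r_i^{(K-1)}\big)^2\le\frac{2\gamma^2\mu^2}{2^{K-1}d_i},$$

contrary to the choice of $K$. Hence $\max_ls_i^{(l)}\ge\gamma\mu r_i^{(K)}$ for every $i$, and

$$\bar s\ge\frac{\gamma\mu}{2K}r^{(K)}=2\mu\,r(d^+).$$

Put $\alpha^{(k)}=d^{(k)}r^{(k)}$. If entry $i$ is doubled in round $k$, then Lemma 5.4 gives $\alpha_i^{(k)}\le2\alpha_i^{(k-1)}\le2x_i^{(k)}$. Otherwise $\alpha_i^{(k)}\le\alpha_i^{(k-1)}$. Since $\alpha^{(0)}\le x^{(0)}$, we conclude that

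$$\alpha^{(k)}\le2(K+1)\bar x\le4K\bar x\qquad(0\le k\le K).$$

Lemma 5.6 applies in item 4, because $M(f^{(k-1)})\succeq M(d^{(k-1)})\succeq\frac12M(d^{(k)})$. Thus $A\Delta x=0$. The vectors $\bar f^{(k)}=f^{(k)}r^{(k)}$ satisfy $\bar f^{(0)}\le2K\bar x$ and, for $k\ge1$,

$$|\psi^{(k)}f^{(k-1)}r^{(k)}|\le\bar f^{(k-1)},\qquad \bar s^T\bar f^{(k)}\le32K^2\,\bar s^T\bar x.$$

Summation gives

$$\Delta x\ge\bar f^{(K)}-\bar f^{(0)}-8K^3\bar x\ge\bar f^{(K)}-9K^3\bar x,$$

$$\bar s^T\Delta x\le(64K^3+2K)\,\bar s^T\bar x\le\bar s^T\bar x/\theta.$$

Consequently, $(x^+)^T\bar s\le\Gamma\mu/2$ and

$$x^+\ge\tfrac12\bar x+\theta\bar f^{(K)}\ge\theta\big(\alpha^{(K)}+\bar f^{(K)}\big)=(d^++f^+)\,r(d^+).$$

The frame conditions are invariant under a common scaling of $d$ and $f$, so $f^+$ is a frame for $d^+$. ∎

The next lemma supplies the initial values of $d$ and $f$.

**Lemma 5.8.** *Given $s^0>0$ and $\mu>0$, we can compute $d>0$ and a frame $f$ for $d$ such that*

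$$s^0\ge\mu r(d),\qquad (s^0)^T\big((d+f)r(d)\big)\le\Gamma\mu.$$

*This requires $O(K)$ evaluations of $r(\cdot)$ and one application of Lemma 5.6.*

*Proof.* Start with $d_i=\frac mn(\mu/s_i^0)^2$. In each of $K$ rounds, double all entries with $\mu r_i(d)>s_i^0$. An entry doubled in the last round was doubled in every round. By (3.1), this would imply $2^{K-1}<2n/m$, which is false. So the final $d$ satisfies $\mu r(d)\le s^0$.

Immediately after a doubling, $d_i(s_i^0/\mu)^2$ is less than twice the value of $\tau_i$ before that round. Summing over the rounds, and including the entries that were never doubled, we obtain

$$(s^0)^T(d\,r(d))\le\mu\sum_id_i(s_i^0/\mu)^2\le(m+4mK)\mu.$$

Apply Lemma 5.6 with $s=s^0$, and note that $(1+8K)(m+4mK)\le\Gamma$. ∎

We can now prove the main result.

**Theorem 5.9.** *Let $A\in\mathbb R^{m\times n}$ have rank $m$, let $u^0\in\mathcal F^+$, and let $0<\varepsilon\le(x^0)^Ts^0$. Algorithm 4.1 is deterministic and returns $u\in\mathcal F^+$ with $x^Ts\le\varepsilon$ after at most*

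$$\log_2\frac{\mu^*}\varepsilon+O(\ln n)$$

*main iterations, where $\mu^*$ is given by (2.2). In the model of Section 2, the initialization and each main iteration take $\tilde O(nm^{\omega-1})$ operations, including $O(\ln^2n)$ inversions or factorizations of $m\times m$ matrices. The total number of operations is therefore*

$$\tilde O\Big(nm^{\omega-1}\ln\frac{n\mu^*}\varepsilon\Big).$$

*Moreover, for every $\epsilon_0>0$ there is a $k_0$ such that $nm^{\omega-1}$ can be replaced by $nm^{1+\epsilon_0}$ whenever $n\ge m^{k_0+1}$. The hidden constant then depends on $\epsilon_0$.*

*Proof.* We claim that the following hold whenever the condition of item 2 is tested:

1. $(u,d,f)\in\mathcal N(\mu)$ for the problem with right-hand side $A\check x$;
2. $0<\check x\le x^0$ and $\check x^Ts^0\le\Gamma\mu$;
3. $\check x_is_i^0\ge\mu/n$ whenever $\check x_i<x_i^0$.

Initially they follow from Lemma 5.8, (3.1) and $\Gamma\mu=\xi$. A pass replaces $\check x$ by $\min\{2\check x,x^0\}$ and doubles $\mu$, so it preserves the last two properties. By Lemma 5.7 and (2.1), the output of the main iteration satisfies

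$$(x^+)^Ts^+\le\tfrac12\Gamma\mu,\qquad \check x^Ts^+\le\check x^Ts^0+(x^+)^Ts^+\le\tfrac32\Gamma\mu.$$

The vector added to $x^+$ lies between $0$ and $\check x$. Hence the new gap is at most $2\Gamma\mu$, and the new point lies in $\mathcal N(2\mu)$ for the new right-hand side. This proves the claim.

Put $\varepsilon^0=(x^0)^Ts^0$. By the third property, a pass of item 2 starts only if $\mu<n\varepsilon^0$. So item 2 ends with $\mu\le2n\varepsilon^0$, after at most $\log_2(2n\Gamma\varepsilon^0/\xi)$ passes. At that point the right-hand side is $Ax^0=b$.

In item 3, the iterate remains in $\mathcal N(\mu)$ by Lemma 5.7. A pass starts only if $\Gamma\mu>\varepsilon$, so there are at most $1+\log_2(2n\Gamma\varepsilon^0/\varepsilon)$ passes. Since $(\varepsilon^0)^2/\xi\le(n+1)\mu^*$, the two counts add up to the stated bound.

A main iteration forms $C$ once and evaluates $r(\cdot)$ $O(K)$ times. This requires $\tilde O(1)$ products with dimensions $m,m,n$ and $O(K)$ inversions or factorizations of order $m$. It also calls the corrector and Lemma 5.6 $K$ times each. The operation counts now follow from Lemmas 5.5, 5.6 and 5.8, together with (R) for the last assertion. ∎

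## 6. Comparison with known bounds

Table 1 lists bounds on the work per digit of accuracy for a dense matrix $A$. Logarithmic and $n^{o(1)}$ factors are omitted. The methods differ in their initialization and stopping criteria, which affects the omitted logarithms.

| Method | Deterministic | Operations per digit |
|---|---|---|
| E.-Nagy, Illés, Nesterov and Rigó [10] | yes | $n^{3/2}m^{\omega-1}$ |
| Vaidya [23] | yes | $n^{3/2}m$ |
| Path following with the Lee–Sidford barrier [15] | yes | $nm^{\omega-1/2}$ |
| van den Brand [2] | yes | at least $n^\omega$ |
| Jiang, Kyng and Zöcklein [12] | no | $n^\omega$ |
| van den Brand et al. [3] | no | $nm+m^{5/2}$ |
| Theorem 5.9 | yes | $nm^{\omega-1}$ |

*Table 1. Work per digit for dense LO problems.*

One may take $\omega=2.372$ by [1], and any $\omega>9/4$ according to the recent preprint [19]. Fast rectangular multiplication improves the first and third rows, but not below $nm^{3/2}$. Hence, for $n\ge m^k$ with any fixed $k>1$, Theorem 5.9 improves every earlier deterministic bound in the table by a positive power of $m$.

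For $n=m^k$ with $1<k<\frac72-\omega$, it also improves both randomized bounds. For larger $k$, the randomized bound of [3] remains at least as good. The last assertion of Theorem 5.9 comes within a factor $m^{\epsilon_0}$ of that bound when $k$ is large enough.

## 7. Conclusion

We have given a deterministic IPA that starts from any strictly feasible pair and needs $\log_2(\mu^*/\varepsilon)+O(\ln n)$ iterations, each of cost $\tilde O(nm^{\omega-1})$.

The result concerns exact operations on real numbers. We have not analysed bit complexity or carried out computational experiments. The constants and the powers of $\ln n$ are large, so we make no claim of practical superiority over [10]. Unlike that method, ours has a separate initial stage, whose length is included in the bound.

It would be useful to reduce the logarithmic factors and to exploit sparsity of $A$. Another question is whether a frame can be selected, for every shape of $A$, at the cost of polylogarithmically many fastest rectangular products. All other parts of the main iteration already meet that bound.
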